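# A One-Pass Convergence Proof for Double Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a single short proof of the two convergence theorems of Huang and Luo (2025) for 2AdaSGD and 2AdaSPIDER, which adapt both the learning rate and the mini-batch size. Specifically, we compare the stochastic proximal step with a suitable *fraction* of the exact proximal step. The resulting inequality bounds the exact gradient mapping directly, and one summation finishes the proof. No Lipschitz property of the proximal map and no intermediate rate for the stochastic gradient mapping is needed. The argument covers the whole original parameter range and gives smaller constants. We also show by example that the printed statements need small corrections, which concern rounding, initialization and a misprint.

## Introduction

Many learning tasks lead to the regularized finite-sum problem

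$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

where the $f_i$ are differentiable and possibly nonconvex, and $h$ is proper, closed and convex. Stochastic methods for (1) can adapt the learning rate through a matrix $A_t\succeq\rho I_d$, as Adam does (Kingma and Ba 2014). They can also adapt the batch size to recent gradients (Ji et al. 2020).

Huang and Luo (2025) combine both mechanisms in 2AdaSGD and 2AdaSPIDER. Their theorems bound the exact gradient mapping $\mathcal G_t$ whenever a margin $\theta_1$, determined by the parameters, is positive. The resulting stochastic first-order oracle (SFO) complexities are $O(n\epsilon^{-1}\wedge\epsilon^{-2})$ and $O(\sqrt n\epsilon^{-1}\wedge\epsilon^{-3/2})$.

There are two established routes to such bounds (Table 1). The first proves a rate for the stochastic gradient mapping $g_t$ and then transfers it to $\mathcal G_t$. The second compares the stochastic step with the exact step and needs no transfer, but in its usual form it reaches only $\theta_1\ge\rho/4$. We obtain the range of the first route with the single pass of the second. Our contributions are the following.

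1) We test the optimality of $x_{t+1}$ at $x_t-\lambda\eta\mathcal G_t$, with $\lambda=\min\{1,4\theta_1/\rho\}$. With this choice, all terms in $g_t$ cancel after summation.
2) We treat both algorithms as one iteration, so a single counting argument bounds their estimation errors. The constant $\theta_2$ of the original bounds disappears, as do their trailing additive terms.
3) We identify three necessary corrections to the printed statements, and justify each by a counterexample.

| Route | Test point for $x_{t+1}$ | Separate rate for $g_t$ and transfer | Uses of the variance bound | Range |
|---|---|---|---|---|
| Two-stage | $x_t$, then $x_t-\eta\mathcal G_t$ | yes | 2 | $\theta_1>0$ |
| Direct | $x_t-\eta\mathcal G_t$ | no | 1 | $\theta_1\ge\rho/4$ |
| This paper | $x_t-\lambda\eta\mathcal G_t$ | no | 1 | $\theta_1>0$ |

Table 1: The three routes, as applied to 2AdaSGD and 2AdaSPIDER.

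## Related Work

We discuss the two established routes in turn, and indicate what we take from each.

### Two-Stage Analyses

Ghadimi, Lan, and Zhang (2016) combine a descent inequality for $g_t$ with the Lipschitz continuity of the gradient mapping in the gradient. Wang et al. (2019) use this scheme for the SARAH/SPIDER estimator (Nguyen et al. 2017; Fang et al. 2018). Ji et al. (2020) analyze history-based batch sizes for $h=0$ and $A_t=I_d$.

We have not seen the appendix of Huang and Luo (2025), but their constants are exactly those of the two-stage scheme. The variance bound is inserted into the descent inequality, which produces $\theta_1$. It is inserted again into $\|\mathcal G_t\|^2\le2\|g_t\|^2+2\rho^{-2}\|v_t-\nabla f(x_t)\|^2$, which produces $\theta_2$.

Our Lemma 2 condenses two known ideas from this line of work. These are the martingale estimate for SARAH/SPIDER and the charging of batch errors to earlier steps, due to Ji et al. (2020).

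### Direct Analyses

Comparison with the exact proximal step appears in Reddi et al. (2016) and Li and Li (2018, 2022). Li et al. (2020) extend such results to adaptive metrics. For $h=0$, Li (2021) gives a very short direct analysis of PAGE. In our setting, the direct comparison leaves the coefficient $(\rho-\eta L)/2$ on $\|g_t\|^2$, which can be negative even when $\theta_1>0$.

Our Lemma 1 interpolates between the usual descent inequality ($\lambda=0$) and the direct comparison ($\lambda=1$). Neither endpoint is new. A related weighting of direct and indirect subgradient inequalities occurs in the last-iterate analysis of Condat and Richtárik (2026). What we add is the choice of the weight from the margin $\theta_1$, which removes the second stage.

## Notations

The norm $\|\cdot\|$ is Euclidean, $\|z\|_A^2=\langle Az,z\rangle$, and $a\wedge b=\min(a,b)$. For $\mathcal B\subseteq\{1,\dots,n\}$, let $\nabla f_{\mathcal B}=|\mathcal B|^{-1}\sum_{i\in\mathcal B}\nabla f_i$. Sums over $t$ run from $0$ to $T-1$.

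## Preliminaries

We keep the assumptions of Huang and Luo (2025), with their numbering.

**Assumption 1.** *For some $\sigma>0$ and all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$.*

**Assumption 2.** *$F^*=\inf F$ is finite.*

**Assumption 3.** *$\nabla f$ is $L$-Lipschitz.*

**Assumption 4.** *Every $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 5.** *Every $A_t$ is symmetric and satisfies $A_t\succeq\rho I_d$, where $\rho>0$.*

Assumption 4 implies Assumption 3. We take $h(x_0)<\infty$ and write $\Delta=F(x_0)-F^*$.

The matrix $A_t$ may be any function of the batches drawn so far, including the current one. Any further independent randomness can be fixed by conditioning. All random variables below then take finitely many values, so all expectations exist.

## Double Adaptive Gradient Methods

Both algorithms are cases of the following iteration, with a refresh period $q$ that divides $m$ and $T$. Set $\|g_{-1}\|=\dots=\|g_{-m}\|=\gamma$, and let

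$$r_t=\frac1m\sum_{i=1}^m\|g_{t-i}\|^2,\qquad N_t=\min\Big\{\Big\lceil\frac{\alpha_1\sigma^2}{r_t}\Big\rceil,\Big\lceil\frac{\alpha_2\sigma^2}{\epsilon}\Big\rceil,n\Big\},\tag{2}$$

where $1/0=\infty$. At step $t$, draw a fresh uniform batch $\mathcal B_t$ without replacement. Its size is $N_t$ if $q\mid t$ (a *refresh*) and $b$ otherwise. Then compute

$$v_t=\begin{cases}\nabla f_{\mathcal B_t}(x_t),&q\mid t,\\ v_{t-1}+\nabla f_{\mathcal B_t}(x_t)-\nabla f_{\mathcal B_t}(x_{t-1}),&q\nmid t,\end{cases}$$

$$x_{t+1}=\arg\min_x\Big\{\langle v_t,x\rangle+\frac1{2\eta}\|x-x_t\|_{A_t}^2+h(x)\Big\},\qquad g_t=\frac{x_t-x_{t+1}}\eta.\tag{3}$$

As in the original theorems, the output is $x_\zeta$, where $\zeta$ is uniform on $\{0,\dots,T-1\}$ and independent of the run.

### 2AdaSGD Algorithm

This is the case $q=1$. Every step is a refresh, and $b$ plays no role.

### 2AdaSPIDER Algorithm

This is the case $q=m$ and $T=Sm$, with the $S$ epochs numbered consecutively: $x_j^s=x_{(s-1)m+j}$. The original statistic $\beta_s$ is $r_{(s-1)m}$, so the input $\beta_1$ corresponds to $\gamma^2$.

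## Convergence Analysis

The exact gradient mapping is $\mathcal G_t=(x_t-\hat x_{t+1})/\eta$, where $\hat x_{t+1}$ solves (3) with $\nabla f(x_t)$ in place of $v_t$. The proofs of all results below are in the Appendix.

Read literally, the printed theorems are false. We make three corrections.

- **(a)** The batch sizes in (2) are rounded up, whereas the printed algorithms round down.
- **(b)** The printed bound for 2AdaSPIDER needs a restriction on $\beta_1$. We use $\beta_1\le S\epsilon$, as Ji et al. (2020) do, and also give a bound valid for every $\beta_1$.
- **(c)** The printed $\alpha=\min(\alpha_1/2,\alpha_1/2)$ is read as $\min(\alpha_1/2,\alpha_2/2)$.

Proposition 1 covers rounding down, and shows that none of the corrections can simply be omitted. In both theorems, put

$$C=\max\Big\{\frac2\rho,\frac1{2\theta_1}\Big\}.$$

**Theorem 1.** *Let Assumptions 1, 2, 3 and 5 hold, and let $\theta_1=\frac{3\rho}4-\frac{\eta L}2-\frac1{\rho\alpha_1}>0$. Then 2AdaSGD satisfies*

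$$\mathbb E\|\mathcal G_\zeta\|^2\le C\Big(\frac\Delta{\eta T}+\frac{m\gamma^2}{T\rho\alpha_1}+\frac\epsilon{\rho\alpha_2}\Big).\tag{4}$$

*In particular, with $\theta_2=2+\frac2{\rho^2\alpha_1}$, the bound of Huang and Luo holds:*

$$\mathbb E\|\mathcal G_\zeta\|^2\le\frac{\theta_2}{\theta_1}\Big(\frac\Delta{\eta T}+\frac{m\gamma^2}{T\rho\alpha_1}+\frac\epsilon{\rho\alpha_2}\Big)+\frac{2m\gamma^2}{T\rho^2\alpha_1}+\frac{2\epsilon}{\rho^2\alpha_2}.\tag{5}$$

**Remark 1.** Let $\epsilon\le1$, $\alpha_1=\alpha_2=4/\rho^2$, $\eta=\rho/(2L)$ and $\gamma^2=1/m$. Then $\theta_1=\rho/4$, and the right side of (4) equals $\frac{4L\Delta}{\rho^2T}+\frac1{2T}+\frac\epsilon2$. This is at most $\epsilon$ for $T=\lceil(1+8L\Delta/\rho^2)/\epsilon\rceil$. Every batch has size at most $N=n\wedge\lceil4\sigma^2/(\rho^2\epsilon)\rceil$, so the SFO complexity is at most $TN=O(n\epsilon^{-1}\wedge\epsilon^{-2})$.

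**Theorem 2.** *Let Assumptions 1, 2, 4 and 5 hold. Let $\alpha=\min(\alpha_1,\alpha_2)/2$ and $\theta_1=\frac{3\rho}4-\frac{\eta L}2-\frac{\eta^2L^2m}{b\rho}-\frac1{2\alpha\rho}>0$. Then 2AdaSPIDER satisfies*

$$\mathbb E\|\mathcal G_\zeta\|^2\le C\Big(\frac\Delta{\eta T}+\frac{\beta_1}{S\rho\alpha_1}+\frac\epsilon{\rho\alpha_2}\Big).\tag{6}$$

*In particular, if $\beta_1\le S\epsilon$ and $\theta_2=2+\frac{2m\eta^2L^2}{\rho^2b}+\frac1{\rho^2\alpha}$, the bound of Huang and Luo holds:*

$$\mathbb E\|\mathcal G_\zeta\|^2\le\frac{\theta_2\Delta}{\theta_1\eta T}+\frac{\theta_2\epsilon}{\theta_1\alpha\rho}+\frac{2\epsilon}{\rho^2\alpha}.\tag{7}$$

**Remark 2.** Keep $\epsilon,\alpha_1,\alpha_2,N$ from Remark 1. Take $\eta=\rho/(4L)$, $m=b=\lceil\sqrt N\rceil$ and $\beta_1=\epsilon/2$. Then $\theta_1=5\rho/16$, and the right side of (6) is at most $\frac{8L\Delta}{\rho^2T}+\frac{3\epsilon}4$. This is at most $\epsilon$ for $S=1+\lfloor32L\Delta/(\rho^2m\epsilon)\rfloor$. Since $N=O(n\wedge\epsilon^{-1})$, the SFO complexity is at most

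$$S(N+2mb)=O(N+\sqrt N\epsilon^{-1})=O(\sqrt n\epsilon^{-1}\wedge\epsilon^{-3/2}).$$

**Proposition 1.** *(i) Suppose that (2) is rounded down, and any zero batch size is replaced by one. Then both theorems hold with $\alpha_1,\alpha_2$ halved throughout their statements. They hold unchanged when $\theta_1\ge\rho/4$, which includes Remarks 1 and 2.*

*(ii) Without correction (a), both (5) and (7) can fail. Without (b), or without (c), the bound (7) can fail.*

## Conclusion

The guarantees for 2AdaSGD and 2AdaSPIDER follow from one deterministic inequality and one count of sampling errors. Shortening the comparison step according to $\theta_1$ reserves enough descent to cancel the errors caused by earlier steps. The remaining descent bounds the exact gradient mapping, so no second stage is needed.

## Appendix

### A. Proof of Theorems 1 and 2

Write $e_t=v_t-\nabla f(x_t)$.

**Lemma 1.** *For every $\lambda\in[0,1]$, each step (3) satisfies*

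$$\frac{F(x_t)-F(x_{t+1})}\eta\ge\frac{\lambda\rho}2\|\mathcal G_t\|^2+\Big(\frac{(3-\lambda)\rho}4-\frac{\eta L}2\Big)\|g_t\|^2-\frac{\|e_t\|^2}\rho.$$

*Proof.* Drop the index $t$. The function

$$\psi(z)=\frac{h(x-\eta z)-h(x)}\eta-\langle\nabla f(x),z\rangle$$

is convex, and $\psi(0)=0$. By $L$-smoothness of $f$, the left side of the claim is at least $-\psi(g)-\frac{\eta L}2\|g\|^2$.

The optimality conditions of the exact and stochastic steps are

$$-A\mathcal G\in\partial\psi(\mathcal G),\qquad e-Ag\in\partial\psi(g).$$

Convexity and the first condition, tested at $0$, give $\psi(\lambda\mathcal G)\le\lambda\psi(\mathcal G)\le-\lambda\|\mathcal G\|_A^2$. Test the second condition at $\lambda\mathcal G$, and use $\langle e,w\rangle\le\frac14\|w\|_A^2+\frac1\rho\|e\|^2$ with $w=g-\lambda\mathcal G$:

$$\begin{aligned}
-\psi(g)&\ge\lambda\|\mathcal G\|_A^2+\langle Ag-e,\,g-\lambda\mathcal G\rangle\\
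&\ge\tfrac34\|g\|_A^2-\tfrac\lambda2\langle Ag,\mathcal G\rangle+\big(\lambda-\tfrac{\lambda^2}4\big)\|\mathcal G\|_A^2-\tfrac1\rho\|e\|^2\\
&\ge\tfrac{3-\lambda}4\|g\|_A^2+\tfrac\lambda2\|\mathcal G\|_A^2-\tfrac1\rho\|e\|^2.
\end{aligned}\tag{8}$$

The last line uses $2\langle Ag,\mathcal G\rangle\le\|g\|_A^2+\|\mathcal G\|_A^2$ and $\lambda^2\le\lambda$. Now apply $A\succeq\rho I_d$. ∎

**Lemma 2.** *Let $\kappa=\frac1{\alpha_1}+\frac{(q-1)\eta^2L^2}b$. Then*

$$\sum_t\mathbb E\big[\|e_t\|^2-\kappa\|g_t\|^2\big]\le\frac{m\gamma^2}{\alpha_1}+\frac{T\epsilon}{\alpha_2}.$$

*Proof.* Consider $n$ vectors with variance $V$. The mean of a uniform batch of $k$ of them is unbiased, and is exact if $k=n$. Its variance is at most $V/k$, because two distinct centered draws have expected inner product $-V/(n-1)\le0$.

Let $u_t=e_t$ at a refresh, and $u_t=e_t-e_{t-1}$ otherwise. This is the error of a batch mean of the vectors $\nabla f_i(x_t)$, or of the vectors $\nabla f_i(x_t)-\nabla f_i(x_{t-1})$, respectively. Given the earlier batches, $u_t$ therefore has mean zero and second moment at most

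$$\frac{r_t}{\alpha_1}+\frac\epsilon{\alpha_2}\quad(q\mid t),\qquad\qquad\frac{\eta^2L^2}b\|g_{t-1}\|^2\quad(q\nmid t).$$

The first bound uses Assumption 1 and (2). The second uses Assumption 4, and does not arise when $q=1$.

The $u_t$ are thus orthogonal in mean square, and $e_t$ is their sum from the latest refresh through step $t$. A refresh term occurs in $q$ of these sums, and any other term in at most $q-1$. Hence

$$\sum_t\mathbb E\|e_t\|^2\le\frac q{\alpha_1}\sum_{t:\,q\mid t}\mathbb Er_t+\frac{T\epsilon}{\alpha_2}+\frac{(q-1)\eta^2L^2}b\sum_t\mathbb E\|g_t\|^2.$$

Each $\|g_j\|^2$ enters $r_t$ at no more than $m/q$ refreshes, with weight $1/m$ each time. So $q\sum_{t:\,q\mid t}r_t\le m\gamma^2+\sum_t\|g_t\|^2$, which gives the claim. ∎

*Proof of Theorems 1 and 2.* In both theorems, $0<\theta_1\le\frac{3\rho}4-\frac{\eta L}2-\frac\kappa\rho$. Take $\lambda=\min\{1,4\theta_1/\rho\}$ in Lemma 1. Then $\lambda\rho/2=1/C$, and the coefficient of $\|g_t\|^2$ is at least $\kappa/\rho$. Thus

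$$\frac{\|\mathcal G_t\|^2}C\le\frac{F(x_t)-F(x_{t+1})}\eta+\frac{\|e_t\|^2-\kappa\|g_t\|^2}\rho.\tag{9}$$

Average over $t$ and take expectations. The first term on the right telescopes to at most $\Delta/(\eta T)$, and Lemma 2 bounds the second. This proves (4). It also proves (6), since $m\gamma^2/T=\beta_1/S$ for 2AdaSPIDER.

Finally, $\theta_1<\rho$ and $\theta_2\ge2$ give $C\le\theta_2/\theta_1$, which yields (5). If $\beta_1\le S\epsilon$, then $\frac{\beta_1}{S\alpha_1}+\frac\epsilon{\alpha_2}\le\frac\epsilon\alpha$, which yields (7). ∎

### B. Proof of Proposition 1

This part concerns only the corrections. Appendix A does not depend on it.

*(i)* For $y>0$ we have $\max\{1,\lfloor y\rfloor\}\ge y/2$. So Lemma 2 holds with $\alpha_1,\alpha_2$ halved, which proves the first claim. In particular, Lemma 2 holds with both $\kappa$ and its right side doubled.

Now let $\theta_1\ge\rho/4$, so that $C=2/\rho$ and $(\rho-\eta L)/2\ge\kappa/\rho$. In the first line of (8), take $\lambda=1$ and use $\langle e,w\rangle\le\frac12\|w\|_A^2+\frac1{2\rho}\|e\|^2$. This gives

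$$-\psi(g)\ge\tfrac12\|g\|_A^2+\tfrac12\|\mathcal G\|_A^2-\tfrac1{2\rho}\|e\|^2.$$

Hence (9) holds with its last term replaced by $(\|e_t\|^2-2\kappa\|g_t\|^2)/(2\rho)$. Averaging gives the same bounds as before.

*(ii)* Take $d=1$, $n=2$, $h=0$, $x_0=0$ and $A_t=\rho=\eta=m=b=1$, with

$$f_1(x)=\tfrac1{10}(1-\cos x)+x,\qquad f_2(x)=\tfrac1{10}(1-\cos x)-x.$$

The two algorithms then coincide, and all assumptions hold with $\sigma=1$, $L=1/10$ and $\Delta=0$. Also $\mathcal G_t=\frac1{10}\sin x_t$. If $|\mathcal B_t|=1$, then $|g_t|=|x_t-x_{t+1}|\in[0.9,1.1]$, and so

$$\mathcal G_t^2+\mathcal G_{t+1}^2=\frac{1-\cos(x_t+x_{t+1})\cos(x_t-x_{t+1})}{100}\ge\frac{1-\cos0.9}{100}>0.002.$$

Therefore $\mathbb E\mathcal G_\zeta^2>0.001$ whenever $T$ is even and all even-numbered batches are singletons. In each case below only the named correction is omitted. Wherever it is used, $\theta_1$ equals $1/30$ in Theorem 1 and $7/300$ in Theorem 2.

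- *Without (a).* Take $\alpha_1=\alpha_2=3/2$, $\gamma=\beta_1=1$ and $\epsilon=1/T$. By induction, $r_t\in[0.81,1.21]$ and $\lfloor1.5/r_t\rfloor=1$, so every batch is a singleton. The right sides of (5) and (7) are $O(1/T)$, so both fail for large even $T$.
- *Without (b).* Take $\alpha_1=\alpha_2=\beta_1=3/2$ and $S=T=2$. The batch $\mathcal B_0$ is a singleton. The right side of (7) is $O(\epsilon)$, so it fails for small $\epsilon$.
- *Without (c).* Take $\alpha_1=3/2$, $\beta_1=1$ and $\alpha_2=\epsilon=1/T$. Every batch is a singleton. With the printed value $\alpha=3/4$, the right side of (7) is $O(1/T)$, so it fails for large even $T$. ∎
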